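# Proximal AUC Maximization When the Classes Arrive in Runs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic proximal AUC algorithm of Lei and Ying attains the rate $\widetilde O(1/T)$ with $O(d)$ memory for strongly convex regularizers, provided the labels arrive i.i.d. We ask how often the two classes must alternate for such a guarantee to be possible, and find that the answer depends on the regularizer. On a stream of $r$ single-class runs, keeping the rate for every strongly convex regularizer takes $\widetilde\Theta(\min\{d^2,\,dT^{1/(2r-2)}\})$ bits, for each fixed $r\ge2$. For $T=d^\gamma$ with $\gamma>1$ and nearly linear memory, $\Theta(\gamma\log d/\log\log d)$ runs are necessary and sufficient. For separable regularizers, such as the elastic net, this number drops to $\Theta(\gamma)$, independently of the dimension. The lower bounds hold for all randomized algorithms and for runs of any length.

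## 1 Introduction

The area under the ROC curve (AUC) compares the scores of a positive and a negative example. Let $P_+$ and $P_-$ be the class distributions, supported on the unit ball of $\mathbb R^d$. Up to a normalizing factor, Lei and Ying (2019) maximize AUC by minimizing

$$\phi(w)=f(w)+\Omega(w),\qquad f(w)=\mathbb E_{x\sim P_+,\,x'\sim P_-}\big(1-w^\top(x-x')\big)^2. \tag{1.1}$$

They split $f$ into terms that each involve one class and the two class means. The resulting algorithm, SPAUC, stores $O(d)$ numbers. It accesses $\Omega$ only through a proximal step, and its fast rate is the same for all the strongly convex regularizers it covers.

The objective (1.1) does not involve the order of the labels, but the guarantee does. In anomaly detection, positives often come in a few bursts, and stored data are often grouped by class. While one class is absent, the learner must rely on what it remembers of that class.

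*How many class alternations are needed to keep both linear memory and the fast rate, and does the number depend on the regularizer?*

### 1.1 Related Work

Earlier work falls into three groups.

The first group studies streaming AUC maximization; see the survey of Yang and Ying (2022). Gao et al. (2013) store the class covariances in $O(d^2)$ space, or approximate them by low-rank matrices. The linear-memory methods of Ying et al. (2016), Natole et al. (2018) and Lei and Ying (2019) assume i.i.d. labels.

The second group sketches regression problems. Shi and Phillips (2021) apply Frequent Directions (Liberty, 2013) to ridge regression. Dickens (2020) iterates their method, in the manner of Pilanci and Wainwright (2016). Our first algorithm is a proximal version of Dickens's iteration that uses fresh samples. Our second algorithm solves a problem with fewer features and lifts the solution back. This idea appears in Zhang et al. (2013), and was developed for ridge regression by Chowdhury et al. (2018), Kacham and Woodruff (2022) and Ma et al. (2026). Those analyses use a quadratic regularizer, while ours allows any separable strongly convex one.

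The third group proves lower bounds. Dagan et al. (2019) bound the memory of one-pass linear prediction, and Xu (2026) bounds the information that must be kept from an old task before a new one arrives. Arjevani and Shamir (2015) prove multi-round bounds for distributed optimization under structural restrictions on the algorithm. Eichner et al. (2019) show that block-cyclic data can slow down SGD. These results do not determine the trade-off between memory and class alternations, or show that it depends on the regularizer.

### 1.2 Main Contributions

- We determine the optimal trade-off between memory, accuracy and the number of runs for strongly convex regularizers. The bounds on memory match up to polynomial factors in $r$ and $\log(dT)$.
- We give a linear-memory algorithm for separable regularizers that needs only $O(\log T/\log d)$ runs, and show that this order is optimal.
- The two cases are separated even by a regularizer whose proximal step is a quadratic program of size $d^{1+o(1)}$. It is built from a linear relaxation of the sum-check protocol.

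| Result | Labels | Regularizer | Memory | Error |
|---|---|---|---|---|
| SPAUC | i.i.d. | strongly convex | $\widetilde O(d)$ | $\widetilde O(1/T)$ |
| Theorem 2 | $r$ runs | strongly convex | $\widetilde O(kd)$ | $\widetilde O(k^{-2(r-1)}+1/T)$ |
| Theorem 3 | $r$ runs | worst strongly convex | $kd$ | $\widetilde\Omega(k^{-2(r-1)})$ |
| Theorem 5 | $r$ runs | separable | $\widetilde O(d)$ | $\widetilde O(d^{-(\lfloor r/2\rfloor-1)/2}+1/T)$ |
| Theorem 6 | $r$ runs | worst separable | $d^2/\log^2d$ | at least $d^{-O(r)}$ |

*Table 1: Comparison for fixed $r$ and a fixed strong convexity parameter.*

**Organization of the paper.** Section 2 gives the model and the algorithms. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 Proposed Algorithms

The stream consists of $r\ge2$ runs with alternating labels. The examples are independent, each drawn from the distribution of its class. For the upper bounds, every run has $n=\lfloor T/r\rfloor$ examples.

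An *$M$-bit algorithm* keeps $M$ bits between consecutive examples and computes its output from its final state. Its rules may depend on the time, on $\Omega$ and on a free random string, and may use unlimited computation. We write $C,c$ for positive absolute constants that may change from line to line.

**Assumption 1.** The function $\Omega:\mathbb R^d\to[0,\infty]$ is closed, $\Omega(0)=0$, and $\Omega-\lambda\|\cdot\|^2$ is convex, where $0<\lambda\le1$.

This assumption holds throughout. Let $w^*$ minimize $\phi$, and write $\phi^*=\phi(w^*)$. Since $\phi\ge0$ and $\phi(0)=1$, we have $\|w^*\|\le\lambda^{-1/2}$. With $\Delta=\mathbb Ex-\mathbb Ex'$ and class covariances $\Sigma_\pm$, the decomposition of Lei and Ying reads

$$f(w)=1-2\Delta^\top w+w^\top Hw,\qquad H=\Sigma_++\Sigma_-+\Delta\Delta^\top,\qquad \|H\|\le4.$$

Each change of label yields one estimate of $H$. Put $n_0=\lfloor n/4\rfloor$. For $1\le j<r$, *sweep $j$* consists of the last $2n_0$ examples of run $j$ and the first $2n_0$ examples of run $j+1$. Group them into consecutive pairs $(x,\tilde x)$, each from a single class, and define

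$$S_j=\frac1{2n_0}\sum_{\text{pairs}}(x-\tilde x)(x-\tilde x)^\top,\qquad H_j=S_j+\hat\Delta\hat\Delta^\top .$$

Here $\hat\Delta$ is the difference of the class means in sweep 1. Note that $\operatorname{tr}S_j\le4$ and $\operatorname{tr}H_j\le8$.

*Rounding* means rounding each coordinate toward zero to a multiple of $(dn)^{-3}$. We round every example on arrival. For a rounded vector $v$ of polynomial norm, $S_jv$ can then be accumulated exactly in $O(d\log(dn))$ bits. We write $\tilde w$ for the result of projecting $w$ onto the ball of radius $\lambda^{-1/2}$ and rounding.

**Lemma 1.** *Let $\delta\in(0,1)$ and $\nu=C\sqrt{\log(dr/\delta)/n}$. With probability at least $1-\delta$, for all $i$ and $j$,*

$$\|\hat\Delta-\Delta\|\le\nu,\qquad\|H_j-H\|\le\nu,\qquad (H_j)_{ii}\le3(H_1)_{ii}+\nu^2. \tag{2.1}$$

*Proof.* Without rounding, $\mathbb E\hat\Delta=\Delta$ and $\mathbb ES_j=\Sigma_++\Sigma_-$. Rounding changes these means by $O(1/n)$. The first two bounds follow from Lemma 13(a), applied in the Euclidean and Frobenius norms, and a union bound.

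Each $(S_j)_{ii}$ is a sum of independent variables in $[0,2/n_0]$, and its mean $\mu_i$ does not depend on $j$. Lemma 13(b) and a union bound give $|(S_j)_{ii}-\mu_i|\le\mu_i/2+\nu^2/4$ for all $i,j$. This implies the third bound. ∎

**Algorithm 1 (general regularizers).** Fix a sketch size $k$. During sweep 1, compute the Frequent Directions sketch $F$ of $S_1$ (Lemma 14), and set $K=F^\top F+\hat\Delta\hat\Delta^\top$. Start from $w_1=0$. During sweep $j$, accumulate $S_j\tilde w_j$, and then set

$$w_{j+1}=\arg\min_w\ 2\langle H_j\tilde w_j-\hat\Delta,w\rangle+(w-\tilde w_j)^\top K(w-\tilde w_j)+\Omega(w). \tag{2.2}$$

Output $w_r$.

We call $\Omega$ *separable* if $\Omega(w)=\sum_i\Omega_i(w_i)$. In that case the map $\Phi(y)=\arg\min_w\{\Omega(w)-2\langle y,w\rangle\}$ acts coordinatewise, and $w^*=\Phi(\Delta-Hw^*)$. This lets us estimate $Hw^*$ from a few coordinates.

**Algorithm 2 (separable regularizers).** Fix $m\le d$. Use sweep 1 to compute

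$$\pi_i=\frac{(H_1)_{ii}+1/d}{\operatorname{tr}H_1+1}.$$

Start from $w=0$. For $j=2,4,\dots,2\lfloor r/2\rfloor-2$, do the following.

1. Draw $m$ indices independently from $\pi$, and let $I$ be the set of indices drawn. Let $\Lambda$ be diagonal, with $\Lambda_{ii}$ equal to the multiplicity of $i$ divided by $m\pi_i$.
2. During sweep $j$, accumulate $g=H_j\tilde w-\hat\Delta$ and the $I\times I$ submatrix of $H_j$. Then solve
$$\min_{(v_i)_{i\in I}}\ \sum_{i\in I}\Lambda_{ii}\big(\Omega_i(v_i)+2g_iv_i\big)+(v-\tilde w)^\top\Lambda H_j\Lambda(v-\tilde w). \tag{2.3}$$
3. Put $h=\tilde w+\Lambda(v-\tilde w)$ and round it to $h'$. During sweep $j+1$, accumulate $H_{j+1}h'$. Replace $w$ by $w'=\Phi(\hat\Delta-H_{j+1}h')$.

Output the last $w$.

In both algorithms only rounded vectors are stored, and the last minimization is part of the output rule. Apart from the minimizations, Algorithm 2 takes $O(d+m^2)$ time per example.

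## 3 Main Convergence Results

### 3.1 General Regularizers

**Theorem 2.** *Let $16/\lambda\le k\le d$ and $n\ge C\lambda^{-2}\log(dr/\delta)$. Algorithm 1 uses $O(kd\log(dn))$ bits, and with probability at least $1-\delta$,*

$$\phi(w_r)-\phi^*\le2\Big(\frac8{\lambda k}\Big)^{2(r-1)}+\frac{C\log(dr/\delta)}{\lambda^2n}.$$

*Taking $K=H_1$ instead uses $O(d^2\log(dn))$ bits and removes the first term.*

Our main result is that the first term is unavoidable, even with randomization and arbitrarily long runs.

**Theorem 3.** *Let $d\ge12r/\lambda^2$, and let $k$ be a power of two with $\max\{1/\lambda,\,Cr^2\log^2d\}\le k\le d/(2r)$.*

*(a) There is a polytope $\mathcal K\ni0$ with the following property. Let $\Omega(w)=\lambda\|w\|^2$ on $\mathcal K$ and $\Omega(w)=\infty$ elsewhere. For every label sequence with at most $r$ runs and every algorithm with at most $ckd/(r^3\log d)$ bits, there are $P_\pm$ for which the output $w$ satisfies*

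$$\phi(w)-\phi^*\ge(Cr\lambda k\log d)^{-2(r-1)}$$

*with probability at least $1/2$.*

*(b) For fixed $r,\lambda$ and $d\to\infty$, one can instead take $\mathcal K$ to be a projection of a polytope with $d^{1+o(1)}$ variables and constraints. The memory bound then becomes $kd^{1-o(1)}$, and the error bound becomes $(kd^{o(1)})^{-2(r-1)}$.*

The theorem also holds for the finite regularizer $\lambda\|w\|^2+14\lambda^{-1/2}\operatorname{dist}(w,\mathcal K)$, which has the self-bounding property assumed by Lei and Ying.

We say that an algorithm *keeps the fast rate* if, for all $P_\pm$, its error is at most $(\log T)^3/T$ with probability at least $3/4$.

**Corollary 4.** *Fix $\lambda$ and $\gamma>0$, and let $T=\lfloor d^\gamma\rfloor$ with $d\to\infty$.*

1. *For fixed $r\ge2$, the least memory that keeps the fast rate for every regularizer is $\widetilde\Theta(\min\{d^2,\,dT^{1/(2r-2)}\})$ bits.*
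2. *With $d\log^ad$ bits, for fixed $a\ge2$, the least number of runs that keeps it for every regularizer is $\Theta(\log T/\log\log T)$.*

### 3.2 Separable Regularizers

**Theorem 5.** *Let $\Omega$ be separable, $r\ge4$, $C\lambda^{-3}\le m\le d$ and $n\ge Cd\log(dr)$. Algorithm 2 uses $O((d+m^2)\log(dn))$ bits, and with probability at least $3/4$,*

$$\phi(w)-\phi^*\le\frac1{\lambda^2}\Big(\frac C{\lambda^3m}\Big)^{\lfloor r/2\rfloor-1}+\frac{C\log(dr)}{\lambda^4n}.$$

**Theorem 6.** *Let $d\ge Cr^3\log^2d$. There is a weighted elastic net with box constraints that has the following property. For every label sequence with at most $r$ runs and every algorithm with at most $cd^2/(r^4\log d)$ bits, there are $P_\pm$ for which $\phi(w)-\phi^*\ge\lambda d^{-30r}$ with probability at least $1/2$.*

**Corollary 7.** *Fix $\lambda$ and $\gamma>1$, and let $T=\lfloor d^\gamma\rfloor$ with $d$ large. For every separable regularizer, $2\lfloor2\gamma\rfloor+4$ runs and $O(d\log T)$ bits keep the fast rate. For some separable regularizer, fewer than $\gamma/30$ runs do not suffice, even with $d^2/\log^2d$ bits.*

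For example, take $T=d^2$. Twelve runs suffice for the elastic net with $\widetilde O(d)$ bits. On the same label sequence, the worst strongly convex regularizer requires $\widetilde\Theta(d^{12/11})$ bits.

## 4 Proofs

Sections 4.1 and 4.2 prove the upper bounds. Section 4.3 introduces the communication problem behind both lower bounds. Sections 4.4 and 4.5 prove Theorem 3, and Section 4.6 proves the remaining statements.

### 4.1 One-step Progress for General Regularizers

*Proof of Theorem 2.* Work on the event (2.1). The hypothesis on $n$ gives $\nu\le\lambda/8$. By Lemma 14,

$$\|K-H\|\le4/k+2\nu\le\lambda/2.$$

The optimality condition for (2.2) shows that

$$s=2(H-K)(w_{j+1}-\tilde w_j)+2(H-H_j)\tilde w_j+2(\hat\Delta-\Delta)$$

belongs to $\partial\phi(w_{j+1})$. Put $E_{j+1}=\|s\|/(2\lambda)$ and $E_1=\lambda^{-1/2}$. Lemma 12 gives $\|w_j-w^*\|\le E_j$, so $\|\tilde w_j-w^*\|\le\min\{E_j+\nu,\,2\lambda^{-1/2}\}$. Hence

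$$\lambda E_{j+1}\le(4/k+2\nu)\big(E_{j+1}+\|\tilde w_j-w^*\|\big)+2\nu\lambda^{-1/2}.$$

Rearranging gives $E_{j+1}\le\frac8{\lambda k}E_j+13\nu\lambda^{-3/2}$, and therefore

$$E_r\le\Big(\frac8{\lambda k}\Big)^{r-1}\lambda^{-1/2}+26\nu\lambda^{-3/2}.$$

The claim follows from $\phi(w_r)-\phi^*\le\lambda E_r^2$. If $K=H_1$, the term $4/k$ is absent throughout. ∎

### 4.2 Coordinate Sampling for Separable Regularizers

Consider one iteration of Algorithm 2. Let $\bar w$ minimize $1-2\hat\Delta^\top w+w^\top H_jw+\Omega(w)$. Then $\bar w=\Phi(\hat\Delta-H_j\bar w)$ and $\|\bar w\|\le\lambda^{-1/2}$. We write $\|z\|_A^2=z^\top Az$.

The solution of (2.3) depends on the sample $\Lambda$. The next lemma bounds its error by the sampling error of a vector that does not.

**Lemma 8.** *Let $z=h-\bar w$ and $\xi=(\Lambda-\mathrm{Id})(\bar w-\tilde w)$. Then*

$$\|z\|_{H_j}\le\|\xi\|_{H_j},\qquad\|z\|^2\le2\|\xi\|^2+9d\lambda^{-1}\|\xi\|_{H_j}^2.$$

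*Proof.* The optimality condition for (2.3) is $v_i=\Phi_i\big((\hat\Delta-H_jh)_i\big)$ for $i\in I$. Put $e_i=v_i-\bar w_i$ on $I$ and $e_i=0$ elsewhere, so that $z=\xi+\Lambda e$. Strong convexity of $\Omega_i$ gives $\lambda e_i^2\le-(H_jz)_i\,e_i$ for each $i$. Multiplying by $\Lambda_{ii}\ge0$ and summing,

$$\lambda\,e^\top\Lambda e\le\langle H_jz,\xi-z\rangle\le\tfrac12\|\xi\|_{H_j}^2-\tfrac12\|z\|_{H_j}^2.$$

This proves the first claim. Since $\Lambda_{ii}\le1/\pi_i\le9d$, we have $\|\Lambda e\|^2\le9d\,e^\top\Lambda e$, which gives the second. ∎

*Proof of Theorem 5.* Lemma 8 shows that $\|h\|$ is always polynomial in $d$, which gives the memory bound.

Condition on data satisfying (2.1) with $\delta=1/8$. Then $\nu^2\le1/d$ and $(H_j)_{ii}\le27\pi_i$. Lemma 12, applied to the empirical objective at $w^*$, gives $\|\bar w-w^*\|\le2\nu\lambda^{-3/2}$.

The vector $y=\bar w-\tilde w$ does not depend on the current $\Lambda$, and $\xi$ is an average of $m$ independent centered vectors. So for every $A\succeq0$,

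$$\mathbb E_\Lambda\|\xi\|_A^2\le\frac1m\sum_i\frac{A_{ii}y_i^2}{\pi_i}.$$

Together with Lemma 8, this yields

$$\mathbb E_\Lambda\|z\|_{H_j}^2\le\frac{27\|y\|^2}m,\qquad\mathbb E_\Lambda\|z\|^2\le\frac{Cd\|y\|^2}{\lambda m}. \tag{4.1}$$

Put $E=\lambda^{-1}\|H_{j+1}h'-H_j\bar w\|+\nu\lambda^{-3/2}$. By (2.1),

$$\|H_{j+1}h'-H_j\bar w\|\le\nu+2\nu\big(\|z\|+\lambda^{-1/2}\big)+\sqrt8\,\|z\|_{H_j}.$$

Now use (4.1), $\nu^2\le1/d$ and $\|y\|\le\|w-w^*\|+3\nu\lambda^{-3/2}$ to obtain

$$\mathbb E_\Lambda E^2\le\frac{C\|w-w^*\|^2}{\lambda^3m}+\frac{C\nu^2}{\lambda^3}. \tag{4.2}$$

The map $\Phi$ is $\lambda^{-1}$-Lipschitz, so $\|w'-\bar w\|\le E$ and $\|w'-w^*\|\le3E$. We can therefore iterate (4.2). In the last iteration,

$$\mathbb EE^2\le\frac1\lambda\Big(\frac C{\lambda^3m}\Big)^{\lfloor r/2\rfloor-1}+\frac{C\nu^2}{\lambda^3}.$$

Finally, $2(Hw'-H_{j+1}h'+\hat\Delta-\Delta)$ is a subgradient of $\phi$ at $w'$. Its norm is at most $2(4E+\nu\|\bar w\|+\lambda E+\nu)\le CE$. Hence $\phi(w')-\phi^*\le CE^2/\lambda$, and Markov's inequality at level $1/8$ completes the proof. ∎

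### 4.3 A Pointer-Chasing Problem for the Two Classes

There are two players, $+$ and $-$. Turn $j$ belongs to the label of run $j$. Put $L=r-1$ and $k=2^\ell$.

Let $\beta$ be a nondegenerate bilinear form on $\mathbb F_2^D$. A *string* consists of $\ell$ blocks from $\mathbb F_2^D$. For two strings, let $g(a,a')\in\{0,1\}^\ell$ be the result of applying $\beta$ block by block.

Player $s$ holds strings $a^s_{j,i}$ for $1\le j\le L$ and $i\in\{0,1\}^\ell$. The player of turn 2 also holds $i_1\in\{0,1\}^\ell$. All inputs are independent and uniform. Define

$$i_{j+1}=g\big(a^+_{j,i_j},a^-_{j,i_j}\big).$$

In each of turns $1,\dots,L$, the active player sends $M$ bits. In turn $r$, the active player guesses $i_r$.

This is pointer chasing (Nisan and Wigderson, 1993) composed with the inner-product extractor (Chor and Goldreich, 1988), as in lifting theorems (Chattopadhyay et al., 2021). We give a direct proof because we need the exact number of turns.

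**Lemma 9.** *If $k\ge Cr^2\ell$, $D\ge C(r+\ell)$ and $M\le ckD/r^2$, then every randomized protocol guesses $i_r$ with probability at most $1/4$.*

*Proof.* Fix the random coins, and let the messages be written on a board. We enlarge the protocol as follows. In turn $j+1$, the active player first writes $i_j$, then its own string at position $(j,i_j)$, and then its message. It can compute $i_j$ from its input and the board.

Let $Z_j$ be the board after turn $j$, and let $Z_j'=(Z_j,i_j)$. Each board has at most $M'=r(M+2\ell D)$ bits. Given any board, the two inputs are independent, since the inputs that produce it form a product set.

Call a string *$\theta$-exposed given $Z$* if its actual value has conditional probability greater than $2^{-\ell D+\theta}$ given $Z$. Let $J_j^s$ be the set of $i$ for which $a^s_{j,i}$ is $(D/16)$-exposed given $Z_j$. Let $\mathcal E_j$ be the event that neither string at $(j,i_j)$ is $(D/8)$-exposed given $Z_j'$.

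*Few strings are exposed.* Let $X_i$ be $\ell D$ plus the binary logarithm of the conditional probability of $a^s_{j,i}$ given $Z_j$. Then $\mathbb EX_i$ is the mutual information between this string and $Z_j$. The strings are independent, so $\sum_i\mathbb EX_i\le M'$. Since $-x\log_2x\le1$, the negative part of $X_i$ has mean at most 1. Markov's inequality gives

$$\mathbb E|J_j^s|\le16(M'+k)/D. \tag{4.3}$$

Except with probability $k2^{-D/16}$, the actual value of $i_j$ has probability at least $2^{-D/16}$ given $Z_j$. Conditioning on such a value increases probabilities by at most a factor $2^{D/16}$. Outside this exception, therefore, $i_j\notin J_j^+\cup J_j^-$ implies $\mathcal E_j$.

*Neither player can predict the next pointer.* Let $J\subseteq\{0,1\}^\ell$ be determined by $Z_j'$ and the input of one player. We claim that

$$\Pr(\mathcal E_j,\ i_{j+1}\in J)\le\mathbb E|J|/k+k2^{-3D/8}. \tag{4.4}$$

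Condition on $Z_j'$ and expand the indicator of $J$ in the characters of $\{0,1\}^\ell$. The trivial character contributes at most $\mathbb E|J|/k$, and every other coefficient has absolute value at most 1.

By conditional independence, a nontrivial character $\chi$ contributes

$$\sum_{a,a'}\psi(a)\,\psi'(a')\,\chi(g(a,a')).$$

Here $|\psi|$ and $|\psi'|$ are bounded by the conditional laws of the two strings, and they vanish on exposed values. Thus $\|\psi\|_2^2$ and $\|\psi'\|_2^2$ are at most $2^{-\ell D+D/8}$. The matrix $\chi(g(a,a'))$ is a Kronecker product of $\ell$ matrices of order $2^D$. Each factor is all-ones or Hadamard, and at least one is Hadamard, so its norm is at most $2^{\ell D-D/2}$. The contribution is at most $2^{-3D/8}$, which proves (4.4).

*Combining the steps.* Each set $J^s_{j+1}$ is determined by $Z_j'$ and the input of player $s$. For the active player, this holds because these two determine $Z_{j+1}$. For the silent player, it holds because the law of its input is the same given $Z_{j+1}$ as given $Z_j'$. So (4.4) applies to both sets. It also applies to the singleton containing the final guess.

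To start the argument, note that $i_1$ is uniform and independent of $J_1^\pm$. Now sum over the first $j$ at which $\mathcal E_j$ fails, and add $\Pr(\mathcal E_L,\text{ correct guess})$. By (4.3) and (4.4), the success probability is at most

$$\frac{32r^2M}{kD}+\frac{64r^2\ell}k+\frac{32r}D+3rk2^{-D/16}+\frac1k\le\frac14.\qquad∎$$

Suppose that each $P_s$ depends only on the input of player $s$, and that $\Omega$ depends on neither input. Then an $M$-bit algorithm gives a protocol: each player generates the examples of its runs and passes on the state. It remains to make $w^*$ reveal $i_r$.

### 4.4 A Polytope That Computes the Next Pointer

We need a convex constraint that forces the output $g(a,a')$ unless a substantial fraction of the input is changed. We obtain it from the sum-check protocol (Lund et al., 1992), relaxed to local distributions as in linear programming decoding (Feldman et al., 2005).

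Let $q=2^b\ge8$ and $t\ge1$, and fix $Y\subset\mathbb F_q$ with $|Y|=q/4$. Set

$$D=(q/4)^tb,\qquad N=\ell q^tb,\qquad G=2^t\ell b. \tag{4.5}$$

View a block as a function $\alpha:Y^t\to\mathbb F_q$, and extend it to the unique polynomial on $\mathbb F_q^t$ of degree less than $q/4$ in each variable. With $\operatorname{Tr}$ the trace from $\mathbb F_q$ to $\mathbb F_2$, take the nondegenerate form

$$\beta(\alpha,\alpha')=\operatorname{Tr}\sum_{y\in Y^t}\alpha(y)\alpha'(y).$$

For a string $a$, let $c(a)\in\{\pm N^{-1/2}\}^N$ list the bits of all values of its $\ell$ polynomials, in a fixed basis over $\mathbb F_2$. For uniform $a$, the values at two distinct points are independent and uniform, because all affine polynomials are allowed. Hence

$$\mathbb E\,c(a)c(a)^\top=\mathrm{Id}/N. \tag{4.6}$$

**Lemma 10.** *There is a polytope $Q\subset\mathbb R^{2N}\times\mathbb R^k$ containing $0$ with the following property. For any strings $a,a'$, put $u^\circ=(c(a),c(a'))$ and $p^\circ=e_{g(a,a')}$. Then $(u^\circ,p^\circ)\in Q$. Moreover, every $(u,p)\in Q$ satisfies, with $\kappa=\langle u^\circ,u^\circ-u\rangle$,*

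$$\|u-u^\circ\|_1=\sqrt N\kappa,\qquad\|p-p^\circ\|_1\le G\kappa. \tag{4.7}$$

*The polytope is a projection of one with $O(Nq^{q/2}+k)$ variables and constraints.*

*Proof.* For each of the $\ell$ blocks, take the $q$-ary tree whose nodes at depth $i\le t$ are the points of $\mathbb F_q^i$.

- To each leaf $x$, attach the law of a pair $(A_x,A_x')\in\mathbb F_q^2$, and put $V_x=A_xA_x'$.
- To each internal node $x$, attach the law of a univariate polynomial $R_x$ of degree less than $q/2$, and put $V_x=\sum_{y\in Y}R_x(y)$.

Impose three kinds of constraints, all linear in these laws.

1. The entries of $\sqrt Nu$ are the expected $\pm1$ bits of the variables $A_x$ and $A_x'$.
2. For every internal node $x$ and every $\zeta\in\mathbb F_q$, the variables $R_x(\zeta)$ and $V_{(x,\zeta)}$ have the same law.
3. The vector $p$ is a distribution on $\{0,1\}^\ell$ whose marginals are the laws of $\operatorname{Tr}V_{\rm root}$ in the $\ell$ trees.

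Let $Q$ be the convex hull of $0$ and the feasible pairs $(u,p)$. Equivalently, let all the laws have a common total mass in $[0,1]$. Counting gives the size bound.

The pair $(u^\circ,p^\circ)$ is feasible. For blocks $\alpha,\alpha'$, use the deterministic *honest* values $A_x=\alpha(x)$, $A_x'=\alpha'(x)$ and, at depth $i$,

$$R_x(\zeta)=\sum_{y\in Y^{t-i-1}}\alpha(x,\zeta,y)\,\alpha'(x,\zeta,y).$$

The first relation in (4.7) holds because $\|u\|_\infty\le N^{-1/2}$. The second holds at $0$, where $\kappa=2$. By convexity, it suffices to prove it for feasible pairs.

Let $\epsilon(x)$ be the probability that $V_x$ differs from its honest value. Distinct polynomials of degree less than $q/2$ differ at more than $q/2$ points. So at an internal node,

$$\epsilon(x)\le\Pr(R_x\text{ is not honest})\le\frac2q\sum_\zeta\epsilon(x,\zeta).$$

At a leaf, $\epsilon(x)$ is at most the sum of the error probabilities of its $2b$ bits. Over all leaves of all trees, these bit probabilities sum to $N\kappa/2$. Therefore

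$$\|p-p^\circ\|_1\le2\sum_{\text{trees}}\epsilon(\text{root})\le(2/q)^tN\kappa=G\kappa.\qquad∎$$

### 4.5 Proof of the General Lower Bound

**Proposition 11.** *With the parameters (4.5), assume the hypotheses of Lemma 9, together with $r(2N+k)\le d$, $\lambda k\ge1$ and $\lambda^2N\ge1$. Then there is a product $\mathcal K$ of a simplex and rescaled copies of $Q$ for which the conclusion of Theorem 3(a) holds for $M$-bit algorithms, with error at least*

$$\tfrac1{324}\big(32L\lambda k\sqrt G\big)^{-2L}.$$

*Proof.* Divide the coordinates into blocks $p_1,\dots,p_r\in\mathbb R^k$ and $u_j=(u_j^+,u_j^-)\in\mathbb R^{2N}$ for $j\le L$. Fix any remaining coordinates at zero. Define

$$\tau=\frac1{4kL},\qquad\rho_1=\frac1{9\sqrt\lambda},\qquad\sigma_j=\frac{\tau\rho_j}{8\lambda},\qquad\rho_{j+1}=\frac{\sigma_j}{\sqrt G}.$$

Let $\mathcal K$ be given by

$$p_1/\rho_1\in\operatorname{conv}\{0,e_1,\dots,e_k\},\qquad(u_j/\sigma_j,\ p_{j+1}/\rho_{j+1})\in Q\quad(j\le L).$$

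These constraints involve disjoint sets of coordinates and do not depend on the inputs.

*The distributions.* Write $c^s_{j,i}=c(a^s_{j,i})$. Let $x^s_{j,i}$ be the unit vector with $e_i/\sqrt2$ in block $p_j$ and $-c^s_{j,i}/\sqrt2$ in block $u_j^s$. Class $s$ gives probability $\tau$ to each point $\pm x^s_{j,i}$, for a total mass of $1/2$. The class of run 1 puts its remaining mass at $0$. The class of run 2 puts its remaining mass at $\sqrt\lambda\,e_{i_1}$ in block $p_1$, multiplied by its label. One class has mean zero, so

$$f(w)=1-\sqrt\lambda\,p_{1,i_1}+\frac\lambda2p_{1,i_1}^2+\tau\sum_{s,j,i}\big(p_{j,i}-\langle c^s_{j,i},u^s_j\rangle\big)^2.$$

The pointer $i_j$ is independent of the strings of layer $j$. By (4.6) and Markov's inequality, with probability at least $7/8$ we have, for all $s$ and $j$,

$$\tau\sum_i\big|\langle c^s_{j,i},c^s_{j,i_j}\rangle\big|\le\tau\Big(1+\frac{16Lk}{\sqrt N}\Big)\le5\lambda. \tag{4.8}$$

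*The minimizer.* We claim that under (4.8), the minimizer is the point $w^\circ\in\mathcal K$ given by

$$p_j=\rho_je_{i_j},\qquad u^s_j=\sigma_jc^s_{j,i_j}.$$

Let $\Gamma$ be half the gradient of $f+\lambda\|\cdot\|^2$ at $w^\circ$. Its block $u_j^s$ is

$$-\tau\rho_jc^s_{j,i_j}+\Big[\lambda\sigma_jc^s_{j,i_j}+\tau\sigma_j\sum_i\langle c^s_{j,i},c^s_{j,i_j}\rangle c^s_{j,i}\Big].$$

By (4.8), the bracket has $\ell_\infty$ norm at most $6\lambda\sigma_j/\sqrt N$. Block $p_j$ has $\ell_\infty$ norm at most $\lambda\rho_j+2\tau(\rho_j+\sigma_j)\le2\lambda\rho_j$, apart from an additional term $\frac12(\lambda\rho_1-\sqrt\lambda)e_{i_1}$ when $j=1$.

We check that $\langle\Gamma,w-w^\circ\rangle\ge0$ on each factor of $\mathcal K$. If $(u_j,p_{j+1})$ moves to $(\sigma_ju,\rho_{j+1}p)$ with $(u,p)\in Q$, then by (4.7) its contribution is at least

$$\big(\tau\rho_j\sigma_j-6\lambda\sigma_j^2-2\lambda\rho_{j+1}^2G\big)\kappa=(8-6-2)\lambda\sigma_j^2\kappa=0.$$

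If $p_1$ moves to $\rho_1p$, then $\|p-e_{i_1}\|_1\le2(1-p_{i_1})$. Its contribution is at least

$$\rho_1(1-p_{i_1})\Big(\frac{\sqrt\lambda}2-\frac{\lambda\rho_1}2-4\lambda\rho_1\Big)=0.$$

This proves the claim. Moreover, $\|2\Gamma\|\le4+10\|w^\circ\|\le14\lambda^{-1/2}$. Hence $-2\Gamma$ is a subgradient of $14\lambda^{-1/2}\operatorname{dist}(\cdot,\mathcal K)$ at $w^\circ$, and the finite regularizer has the same minimizer.

*The reduction.* The last player guesses the index of the largest coordinate in block $p_r$ of the output. Under (4.8), this guess is correct whenever $\|w-w^*\|<\rho_r/2$. By Lemma 9, with probability at least $1/2$, the event (4.8) holds and the guess is wrong. In that case

$$\phi(w)-\phi^*\ge\lambda\rho_r^2/4=\tfrac1{324}\big(32L\lambda k\sqrt G\big)^{-2L}.$$

By averaging, some fixed input gives this error with probability at least $1/2$. ∎

*Proof of Theorem 3.* For (a), take $t=1$ and the largest power of two $q$ for which $N\le d/(4r)$. Then

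$$N\ge\frac d{12r},\qquad D=\frac N{4\ell}\ge\frac d{48r\ell},\qquad G\le2\log_2^2d.$$

The hypotheses of Proposition 11 follow from those of the theorem.

For (b), take the largest power of two $q\le\sqrt{\log_2d}$, and then the largest $t$ for which $N\le d/(4r)$. Both $4^t$ and $q^{q/2}$ are $d^{o(1)}$. Thus $N$ and $D$ are $d^{1-o(1)}$, $G=d^{o(1)}$, and Lemma 10 gives the size bound. ∎

### 4.6 Proofs of the Separable Lower Bound and the Corollaries

*Proof of Theorem 6.* We simulate a circuit by a convex program, an idea that goes back to Dobkin et al. (1979). Take a power of two $k\in(d/(4r),d/(2r)]$, put $D=\lfloor d/(10r\ell)\rfloor$, and let $\beta$ be the standard inner product. The hypotheses of Lemma 9 hold.

*The circuit.* Level 0 of a layered circuit is the vector $e_{i_1}$. Every later gate $v$ has the value $x_v=\mathbb I[\sum_uW_{vu}x_u\ge\theta_v]$. Here $u$ ranges over the preceding level, $W_{vu}\in\{0,\pm1\}$, and $\theta_v$ is a positive integer. The following five levels turn $e_{i_j}$ into $e_{i_{j+1}}$.

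1. Compute each bit of $a^\pm_{j,i_j}$ as an OR of pointer gates. Also compute the constant 1 as the OR of all pointer gates, and copy it through the next three levels.
2. Take the AND of corresponding bits.
3. In each block, test for $\theta=1,\dots,D$ whether at least $\theta$ of these products equal 1.
4. Obtain the parity $y_l$ of block $l$ as the alternating sum of these tests.
5. For each $i\in\{0,1\}^\ell$, with $|i|$ ones, test whether $1+\sum_{l:i_l=1}y_l-\sum_{l:i_l=0}y_l\ge|i|+1$.

There are at most $r(5\ell D+k)\le d$ gates, and we give each its own coordinate. Only the wires that compute the bits of $a^s_{j,i_j}$ depend on an input. Assign those to player $s$, and all other wires to player $+$.

*The distributions.* Let $\tau=1/(2d^2)$. For each of its wires, a class gives probability $\tau$ to each of the points $\pm(e_v-W_{vu}e_u)/\sqrt2$. This uses mass at most $1/2$. The class of run 2 gives probability $1/2$ to $e_{i_1}$ multiplied by its label. All remaining mass is at $0$. Then

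$$f(w)=1-w_{i_1}+\tfrac12w_{i_1}^2+\tau\sum_{\text{wires}}(w_v-W_{vu}w_u)^2.$$

*The regularizer.* Put $\rho_l=(8d^2)^{-l}/10$. For a gate $v$ at level $l$, let $\Omega_v(z)=\lambda z^2+\omega_v|z|$ on $[0,\rho_l]$ and $\Omega_v(z)=\infty$ elsewhere. Take $\omega_v=1/2$ at level 0, and $\omega_v=2\tau\rho_{l-1}(\theta_v-1/2)$ at later levels. On unused coordinates take $\lambda z^2$.

Consider the point with $w_v=\rho_lx_v$, and differentiate the objective within the box. At level 0, the partial derivative is $\frac12-x_v$, up to an error of at most $5\rho_0=\frac12$. At level $l\ge1$, it is

$$2\tau\rho_{l-1}\Big(\theta_v-\tfrac12-\sum_uW_{vu}x_u\Big),$$

up to an error of at most $2\lambda\rho_l+2\tau d(\rho_l+\rho_{l+1})\le4\rho_l=\tau\rho_{l-1}$.

In both cases the derivative is nonpositive when $x_v=1$ and nonnegative when $x_v=0$. Hence this point is $w^*$. Any output within distance less than $\rho_{5L}/2$ of $w^*$ reveals $i_r$. By Lemma 9 and averaging, for some input the error is at least $\lambda\rho_{5L}^2/4\ge\lambda d^{-30r}$ with probability at least $1/2$. ∎

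*Proof of Corollary 4.* For the upper bound in part 1, use Theorem 2 with $k=\lceil16T^{1/(2r-2)}/\lambda\rceil$, or with $K=H_1$ if this $k$ exceeds $d$. For the lower bound, use Theorem 3(a) with $k\asymp\min\{d,T^{1/(2r-2)}\}/\log^3d$. The resulting error is at least a constant times $(\log d)^4/T$.

For the upper bound in part 2, use Theorem 2 with $k\asymp\sqrt{\log d}$. For the lower bound, apply Theorem 3(a) with $r\le\log T$ and $k\asymp\log^{a+5}d$. It gives error at least $(\log d)^{-O(r)}$, which forces $r=\Omega(\log T/\log\log T)$. ∎

*Proof of Corollary 7.* Apply Theorem 5 with $m=\lceil\sqrt d\rceil$, noting that $\lfloor r/2\rfloor-1>2\gamma$. The lower bound follows from Theorem 6. ∎

## 5 Conclusion

With i.i.d. labels, the fast rate of SPAUC does not depend on the form of the regularizer. When the classes arrive in runs, the form matters. With nearly linear memory and polynomially many examples, separable regularizers need a constant number of runs, while general strongly convex regularizers need $\Theta(\log T/\log\log T)$.

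Like the guarantees for SPAUC, these results concern the regularized square surrogate, and the hard regularizers were constructed for the proofs. It remains open where standard nonseparable penalties fall, such as the nuclear norm plus a ridge term. The constant in the separable threshold is also not determined here.

## Appendix A: Lemmas

**Lemma 12 (strong convexity).** *If $\phi-\lambda\|\cdot\|^2$ is convex, $w^*$ minimizes $\phi$, and $s\in\partial\phi(w)$, then*

$$\lambda\|w-w^*\|^2\le\phi(w)-\phi(w^*)\le\|s\|^2/(4\lambda).$$

*The first inequality holds for every $w$.*

**Lemma 13 (concentration).** *Let $X_1,\dots,X_n$ be independent, let $X=\sum_iX_i$, and let $x>0$. Each of the following holds with probability at least $1-2e^{-x}$.*

*(a) (Pinelis, 1994.) If the $X_i$ take values in a Hilbert space and $\|X_i-\mathbb EX_i\|\le B$, then $\|X-\mathbb EX\|\le B\sqrt{2nx}$.*

*(b) (Bernstein's inequality.) If $X_i\in[0,B]$, then $|X-\mathbb EX|\le\frac12\mathbb EX+2Bx$.*

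**Lemma 14 (Frequent Directions; Liberty, 2013).** *For $k\le d$, one can maintain a $2k\times d$ matrix $F$ in $O(kd\log(dn))$ bits such that $\|S_1-F^\top F\|\le4/k+\nu$.*

*Proof.* We recall the argument in order to account for rounding. Insert each vector $(x-\tilde x)/\sqrt{2n_0}$ into a zero row. When no zero row remains, subtract the $k$-th largest squared singular value from all squared singular values, truncating at zero, and store the result in at most $k$ rows. Round $F$ after each update.

Each subtraction removes from $F^\top F$ a positive semidefinite matrix whose norm is at most $1/k$ times its trace. Rounding toward zero does not increase $\operatorname{tr}F^\top F$, so the removed traces sum to at most 4. Each of the at most $n$ roundings changes $F^\top F$ by at most $4\sqrt{2kd}\,(dn)^{-3}$, and these changes sum to at most $\nu$. ∎
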